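# Finite-Horizon Multi-Loop LQG Scheduling over an Erasure Channel: Approximable without Channel Feedback, PSPACE-Hard to Approximate with It

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ finite-horizon linear-quadratic Gaussian (LQG) loops of arbitrary dimension that share an i.i.d. erasure channel with success probability $p\in(0,1)$. Whether near-optimal scheduling is tractable depends on whether the scheduler learns which packets arrived. If it does not, rounding one linear program gives a schedule within a factor $1+p^2/(2(1-p))$ of the best fixed schedule. The same schedule is within a factor, depending only on $p$, of every event-triggered policy that sees all past disturbances but no channel outcomes. The first guarantee has the best possible order: the factor $1+c_0p^2/(1-p)$ is NP-hard to attain, for an absolute constant $c_0>0$. With acknowledgments, for every fixed rational $p\in(0,1)$, the optimal cost is PSPACE-hard to approximate within $\exp(N^{1/10})$. Unless PSPACE equals the polynomial hierarchy, no policies of polynomial size attain this factor on all instances, even with unlimited offline design and exact online solution of mixed-integer programs. The hard instances use high-dimensional plants and exponentially large weights.

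## I. INTRODUCTION

When several feedback loops share a wireless medium, only a few sensors can transmit in each slot, and some of their packets are lost. The scheduler must decide which loop most needs an update. Dynamic programming answers this question on a state space that grows exponentially with the number of loops, so practical designs use slot tables, index rules, or receding-horizon optimization. We ask how close any efficient design can come to the optimum.

For one loop, certainty equivalence [1] leaves a scheduling problem. Hashemi and Maity turned its open-loop version into a mixed-integer linear program (MILP), first for a perfect link [2] and then for an erasure channel [3], and re-solved it in a model predictive control (MPC) scheme. They name multi-loop sharing as a next step in [3]. Their sequel [4] treats a lossless shared network, using an MILP and a faster heuristic without a suboptimality bound. Fixed schedules for several estimators are studied in [5], and index rules for lossy channels in [6].

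Known complexity results do not settle the question. General restless bandits are PSPACE-hard [7], and a cost-minimizing variant is hard to approximate [8]. Those reductions program the transitions of the arms, whereas here a controller's information only ages or is reset, with one common success probability. For arms that age and reset, NP-hardness is known from periodic scheduling [9], [10], and constant factors are known for reward maximization [9]. Such factors do not transfer to costs.

Our starting point is the covariance expansion of [3], in which each term is multiplied by $(1-p)^c$, with $c$ the number of attempts in an interval. Losing one attempt therefore changes a term by a bounded factor, which makes rounding possible. Acknowledgments change the problem, because a run of erasures on one loop now takes slots from the others. We show that the channel histories which dominate the cost can then encode a game.

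In this work we prove three results for finite horizons, Gaussian noise, and plants of arbitrary dimension.

1. A fixed schedule, computable in polynomial time, is within $\kappa(p):=1+\frac{p^2}{2(1-p)}$ of the best fixed schedule. It is also within $39\kappa(p)/(1-p)$ of the best policy that does not observe channel outcomes (Theorem 1).
2. For fixed schedules, the order $p^2/(1-p)$ cannot be improved unless P = NP (Theorem 2).
3. With acknowledgments, approximation within $\exp(N^{1/10})$ is PSPACE-hard for each fixed rational $p\in(0,1)$. Policies of polynomial size cannot always attain this factor unless PSPACE equals the polynomial hierarchy PH (Theorem 3).

Several tools are borrowed. Rounding with bounded prefix error is due to Tijdeman [11] and, in unbiased form, to Doerr et al. [12]. Our reductions start from the gap problems of [13] and [14], [15]. The step from hardness of the value to nonexistence of small policies follows an argument for partially observed decision processes in [16].

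Section II states the problem and Section III recalls the controller. Section IV contains the results, Section V gives an example, and Section VI concludes. The theorems are proved in the appendices.

*Notation.* We write $q:=1-p$ and $\|x\|_Q^2:=x^\top Qx$. The interval $[\tau,t]$ consists of the slots $\tau,\dots,t$. $\mathrm{Bin}(n,p)$ is a binomial variable, and $\mathrm{KL}(a\|b)$ is the relative entropy between Bernoulli laws.

## II. Problem Formulation

Loop $i\in\{1,\dots,N\}$ obeys
$$x_{i,k+1}=A_ix_{i,k}+B_iu_{i,k}+w_{i,k},\qquad k=0,\dots,T-1, \tag{1}$$
with $w_{i,k}\sim\mathcal N(0,\Sigma_i^w)$ and Gaussian $x_{i,0}$. Covariances may be singular. We treat $w_{i,-1}:=x_{i,0}-\mathbb E x_{i,0}$ as one more disturbance. The scheduler chooses attempts $\theta_{i,k}\in\{0,1\}$ subject to an integer capacity,
$$\textstyle\sum_i\theta_{i,k}\le M. \tag{2}$$
The channel variables $\delta_{i,k}$ are Bernoulli($p$). All disturbances and channel variables are independent.

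A *delivery* occurs when $\theta_{i,k}\delta_{i,k}=1$. Controller $i$ then receives $z_{i,k}=x_{i,k}$, and otherwise $z_{i,k}=\varnothing$. Its input is any function of $\mathcal Z_{i,k}=\{z_{i,0:k},u_{i,0:k-1}\}$. A *policy* consists of a scheduler and $N$ controllers, which may share an independent random seed. Its cost is
$$J=\sum_i\mathbb E\Big[\sum_{k=0}^{T-1}\big(\|x_{i,k}\|^2_{Q_i}+\|u_{i,k}\|^2_{R_i}+\lambda_i\theta_{i,k}\big)+\|x_{i,T}\|^2_{Q_{i,T}}\Big], \tag{3}$$
where $Q_i,Q_{i,T}\succeq0$, $R_i\succ0$ and $\lambda_i\ge0$.

We distinguish three nested classes of schedulers.

- **Fixed:** the schedule is chosen in advance.
- **Channel-blind:** the decisions at time $k$ may depend on all disturbances $w_{j,s}$ with $s<k$, but not on channel outcomes.
- **Acknowledged:** the decisions may also depend on the outcomes of earlier attempts.

A scheduler that watches closed-loop states can infer deliveries, so in general it belongs only to the third class. This includes the MPC scheduler of [3].

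In complexity statements, all data are rational and $T$ is written in unary. An $\alpha$-approximation is a number between the optimum and $\alpha$ times the optimum.

## III. Optimal Controller

Omitting the loop index, let $P_T=Q_T$ and
$$S_k=R+B^\top P_{k+1}B,\qquad L_k=S_k^{-1}B^\top P_{k+1}A,$$
$$\Gamma_k=L_k^\top S_kL_k,\qquad P_k=Q+A^\top P_{k+1}A-\Gamma_k .$$
For every policy of finite cost, completion of squares gives $J=J_{\rm const}+\bar J$. Here $J_{\rm const}\ge0$ is the optimal cost under free and perfect state information, and
$$\bar J=\sum_{i,t}\mathbb E\big[\|u_{i,t}+L_{i,t}x_{i,t}\|^2_{S_{i,t}}+\lambda_i\theta_{i,t}\big]. \tag{4}$$
Let $\bar J^{\rm fix}\ge\bar J^{\rm blind}\ge\bar J^{\rm ack}$ be the infima of (4) over the three classes, with arbitrary controllers in each.

Under a fixed schedule $\Theta$, the controller $u_{i,t}=-L_{i,t}\mathbb E[x_{i,t}\mid\mathcal Z_{i,t}]$ is optimal. The disturbance $w_{i,\tau-1}$ remains in the estimation error at time $t$ exactly when $[\tau,t]$ contains no delivery. Hence, as in [3, Proposition 2],
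$$\bar J(\Theta)=\sum_i\sum_{\tau\le t}g_{i,t,\tau}\,q^{\,c_{i,t,\tau}}+\sum_{i,t}\lambda_i\theta_{i,t}, \tag{5}$$
where
$$c_{i,t,\tau}:=\sum_{s=\tau}^t\theta_{i,s},\qquad g_{i,t,\tau}:=\mathbb E\|A_i^{t-\tau}w_{i,\tau-1}\|^2_{\Gamma_{i,t}}\ge0 .$$

## IV. Communication Protocol

Let $\phi$ be the piecewise-linear interpolation of $c\mapsto q^c$ between the integers. It is convex. Replacing $\theta$ by a fractional allocation $\bar\theta$, and $q^c$ by $\phi(\bar c)$, turns (5) into a linear program (LP).

> **LP Relaxation:**
> $$\bar J^{\rm LP}:=\min_{\bar\theta,\psi}\ \sum_i\sum_{\tau\le t}g_{i,t,\tau}\psi_{i,t,\tau}+\sum_{i,t}\lambda_i\bar\theta_{i,t} \tag{6}$$
> subject to $0\le\bar\theta_{i,t}\le1$, $\ \sum_i\bar\theta_{i,t}\le M$, $\ \bar c_{i,t,\tau}=\sum_{s=\tau}^t\bar\theta_{i,s}$, and
> $$\psi_{i,t,\tau}\ge q^j\big(1-p(\bar c_{i,t,\tau}-j)\big),\qquad j=0,\dots,T-1 .$$

**Proposition 1 (Rounding the survival factor).** *Let $p\in(0,1)$ and let $\bar\theta$ be a rational feasible allocation. One can compute in polynomial time a distribution over at most $NT+1$ feasible schedules such that $\mathbb E\theta=\bar\theta$ and*
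$$\mathbb E\,q^{\,c_{i,t,\tau}}\le\kappa(p)\,\phi(\bar c_{i,t,\tau})\qquad\text{for all } i \text{ and }\tau\le t .$$

*Proof.* Consider the polytope defined by $0\le\theta\le1$, by (2), and by
$$\lfloor\bar c_{i,t,0}\rfloor\le c_{i,t,0}\le\lceil\bar c_{i,t,0}\rceil\quad\text{for all }i,t. \tag{7}$$
The rows of (2) and the rows of (7) are incidence vectors of two laminar families. Such a matrix is totally unimodular [17], so the polytope is integral. It contains $\bar\theta$. The algorithmic Carathéodory theorem [17] writes $\bar\theta$ as a convex combination of at most $NT+1$ vertices.

An interval count is a difference of two prefix counts. By (7) it equals $\nu+\xi$, where $\nu$ is a fixed integer and $\xi\in\{-1,0,1\}$. Put $a_\pm=\Pr(\xi=\pm1)$ and $d=a_+-a_-$, so that $\bar c=\nu+d$. Then
$$\mathbb Eq^\xi=\phi(d)+\min(a_+,a_-)\,(q+q^{-1}-2).$$
Now $q+q^{-1}-2=p^2/q$ and $\min(a_+,a_-)\le(1-|d|)/2\le\phi(d)/2$. Multiply by $q^\nu$ and use $q^\nu\phi(d)=\phi(\nu+d)$. ∎

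**Algorithm 1 (Scheduling by LP rounding).**

1. Compute the Riccati gains and the weights $g_{i,t,\tau}$.
2. Solve (6) and decompose the solution by Proposition 1.
3. Evaluate (5) on each resulting schedule. Use the cheapest one, with the controllers of Section III.

**Theorem 1 (Approximation without channel feedback).** *Let $p\in(0,1)$. For all $N,M,T$ and all plants and weights of Section II, Algorithm 1 runs in polynomial time, and its schedule satisfies*
$$\bar J(\Theta)\le\kappa(p)\,\bar J^{\rm fix},\qquad \bar J(\Theta)\le\frac{39\,\kappa(p)}{1-p}\,\bar J^{\rm blind}.$$

*Proof.* See Appendix A.

For the lower bounds we take $M=1$, so one channel variable $\delta_k$ per slot suffices. A *window* is a pair $(i,[\tau,t])$ with a positive rational weight $g$. It is *missed* if loop $i$ has no delivery in $[\tau,t]$. A *dispatch rule* $\pi$ selects at most one loop in slot $k$, as a function of $\delta_0,\dots,\delta_{k-1}$. For a list $\mathcal W$ of windows, define
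$$C(\pi):=\sum_{\mathcal W}g\,\Pr(\text{the window is missed}),\qquad C^\star:=\min_\pi C(\pi).$$
Every such list arises from time-invariant plants.

**Proposition 2 (Realization of windows).** *Let $M=1$. Given $\mathcal W$ and rationals $\lambda,\eta>0$, one can construct in polynomial time an instance with $\lambda_i=\lambda$ and $J_{\rm const}=\eta\sum_{\mathcal W}g$, such that:*

*(a) a fixed schedule has $\bar J=\sum_{\mathcal W}g\,q^{c}+\lambda\sum_{i,t}\theta_{i,t}$, where $c$ counts the loop's attempts in the window;*

*(b) $C^\star/100\le\bar J^{\rm ack}\le C^\star+\lambda T$. Moreover, for every policy, some realization of the disturbances and the seed induces a dispatch rule with $C(\pi)\le100\bar J$.*

*Proof.* Let $d=T+|\mathcal W|$. For each window $(i,[\tau,t])$, give loop $i$ a set of $d$ independent shift registers, each with positions $0,\dots,T-\tau$ and one scalar input. At each time, including time $0$, position $0$ holds a fresh standard normal variable. The other positions start at zero. Contents advance one position per step, and the input is added to the value leaving position $t-\tau$.

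At time $T$ the last position holds $\zeta+u_t$, where $\zeta$ is the variable that entered at time $\tau$. Set $Q_i=0$. Give the last position terminal weight $(1+\eta)g/d$, and give the input weight $\eta(1+\eta)g/d$. The register's cost is then
$$\frac gd\Big[\eta\zeta^2+\big(\zeta+(1+\eta)u_t\big)^2+\eta(1+\eta)\sum_{s\ne t}u_s^2\Big]. \tag{8}$$
This gives the value of $J_{\rm const}$. A delivery in $[\tau,t]$ reveals $\zeta$ in time to cancel the middle term. Without one, the input $u_t=0$ leaves $g\zeta^2/d$, and it is optimal if the schedule is independent of the disturbances. This proves (a). It also proves the upper bound in (b), because an optimal dispatch rule may be taken never to idle, and can then be run from acknowledgments.

For the lower bound, fix a policy, a channel sequence and a window. Let $\bar u\in\mathbb R^d$ be the inputs that the window's registers would receive at time $t$ if the window were missed. They depend only on the seed and on receptions before $\tau$, so they are independent of $\zeta\in\mathbb R^d$. For any fixed $a\in\mathbb R^d$,
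$$\Pr\big(\|\zeta+a\|^2\le d/50\big)\le e^{d/2}\,\mathbb Ee^{-25\|\zeta+a\|^2}\le(e/51)^{d/2}\le4^{-d}.$$
Take a union bound over the $2^T$ channel sequences and all windows. With probability at least $1/2$ over the disturbances and the seed, every missed window contributes at least $g/50$ to the middle terms of (8), on every channel sequence. Averaging over this event yields a realization with $C(\pi)\le100\bar J$. ∎

**Theorem 2 (The dependence on $p$ has the right order).** *Let $M=1$. There is an absolute constant $c_0>0$ such that, for every fixed rational $p\in(0,1)$, approximating $\bar J^{\rm fix}$ within $1+c_0p^2/(1-p)$ is NP-hard. For $p=1$, approximating it within $2^N$ is NP-hard.*

*Proof.* See Appendix B.

Unless P = NP, the best polynomial-time ratio for fixed schedules is therefore $1+\Theta(p^2/(1-p))$, uniformly in $p$. A less reliable channel makes planning easier to approximate.

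We turn to acknowledgments. Call a family of policies, one per instance, *compact* if each is computed by a Boolean circuit of size polynomial in the instance length. The circuit reads acknowledgments, and it reads states and writes inputs in a common fixed-point format. It may use random bits and gates that decide NP problems. There is no limit on the effort spent designing it.

**Theorem 3 (Hardness with acknowledgments).** *Fix any rational $p\in(0,1)$ and let $M=1$.*

*(i) Approximating $\bar J^{\rm ack}$ within $\exp(N^{1/10})$ is PSPACE-hard.*

*(ii) If a compact family achieves $\bar J\le\exp(N^{1/10})\,\bar J^{\rm ack}$ on all instances, then $\mathrm{PSPACE}=\mathrm{PH}$.*

*Proof.* See Appendix C.

In the construction, many loops share a final deadline, and each delivery spent elsewhere multiplies the risk of missing it. Small fluctuations in the running number of successes encode a truth assignment. The histories that dominate the expected cost select the assignment that forces the most extra deliveries, which implements a maximization. Requiring some deliveries before a fluctuation is revealed makes the scheduler hedge, which implements an average. Alternating the two operations is PSPACE-hard.

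*Remark 1 (Policies covered).* NP gates can solve MILPs exactly. Part (ii) thus covers finite-precision MPC with any MILP of polynomial size, including the multi-loop version of [3]. It also covers index rules and neural networks of polynomial size, however they are tuned. ▲

*Remark 2 (Scope).* All three theorems also hold for the total cost $J$, since $J_{\rm const}\ge0$ and Proposition 2 makes it as small as desired. The hardness results are worst-case statements. Their plants have growing dimension, and Theorem 3 uses exponentially large weights of polynomial bit length. The difficulty does not come from observing states, since Appendix C proves hardness for $C^\star$, which involves only delivery times. ▲

## V. Numerical Example

The values in this section are computed from the formulas above. Table I lists the guarantee relative to the best fixed schedule.

**Table I. Guarantee of Algorithm 1.**

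| $p$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| $\kappa(p)$ | 1.006 | 1.064 | 1.250 | 1.817 | 5.050 |

A small instance shows that the relaxation is not exact. Apply the construction of Appendix B to the triples $000,011,101,110$, with $\lambda=0$. This gives four loops and twelve slots. The triples contain no perfect matching, so every schedule leaves some primary window without an attempt. The fractional allocation that divides each slot equally between its two loops gives every primary window one attempt.

At $p=0.7$ the LP value is $40.52$, while every fixed schedule costs more than $41.33$. At $p=1$, with only the primary windows, the LP value is zero and the optimum is positive. No finite rounding guarantee survives on a lossless channel.

## VI. CONCLUSIONS

For finite-horizon LQG loops sharing an i.i.d. erasure channel, channel feedback separates approximable from inapproximable scheduling. Without it, one LP gives a guarantee that depends only on $p$, and the guarantee for fixed schedules has the best possible order unless P = NP. With it, no compact family of policies is within $\exp(N^{1/10})$ of optimal on all instances, unless PSPACE = PH. The sharp constants in Theorems 1 and 2 remain open. We also leave open whether Theorem 3 holds for plants of bounded dimension or for the infinite-horizon average cost.

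## Appendix A: Proof of Theorem 1

Proposition 1 gives $\bar J(\Theta)\le\kappa\bar J^{\rm LP}\le\kappa\bar J^{\rm fix}$. For the second bound, take a channel-blind policy and put $\bar\theta=\mathbb E\theta$, which is feasible for (6). We show that, for every loop and every time,
$$\mathbb E\|u_t+L_tx_t\|^2_{S_t}\ge\frac1{39}\sum_{\tau\le t}g_{t,\tau}\,q^{\bar c_{t,\tau}}. \tag{9}$$
Since $\phi(y)\le q^{y-1}$, this implies $\bar J^{\rm LP}\le(39/q)\bar J^{\rm blind}$, as required.

Let $Y$ be one coordinate of $S_t^{1/2}(u_t+L_tx_t)$. Let $\xi_\tau$ be the same coordinate of $S_t^{1/2}L_tA^{t-\tau}w_{\tau-1}$. Write $a_\tau$ for its variance and $v_\tau=\sum_{s=\tau}^ta_s$. The sum of $a_\tau$ over the coordinates is $g_{t,\tau}$.

Define $h(y,v)=\frac12(1+v/y^2)^{-3/2}$, with $h(0,v)=0$. This function increases in $|y|$, decreases in $v$, and satisfies $\int_0^\infty h(y,v)\,dv=y^2$. Hence
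$$Y^2\ge\sum_{\tau:\,a_\tau>0}a_\tau\,h(Y,v_\tau). \tag{10}$$

Let $Y_\tau$ be the value that $Y$ would take if all of this loop's packets in $[\tau,t]$ were erased. Then $Y_\tau=\bar Y_\tau+\sum_{s=\tau}^t\xi_s$. The term $\bar Y_\tau$ depends only on the seed, the channel before $\tau$, and disturbances of index at most $\tau-2$. It is therefore independent of the sum, and $|Y_\tau|$ stochastically dominates $\sqrt{v_\tau}\,|Z|$ for a standard normal $Z$.

Neither $Y_\tau$ nor the schedule depends on $\delta_\tau,\dots,\delta_t$. Conditionally on all other randomness, $[\tau,t]$ thus contains no delivery with probability $q^{c_{t,\tau}}$, and in that case $Y=Y_\tau$. By Jensen's inequality,
$$\mathbb Eh(Y,v_\tau)\ge\mathbb E\big[q^{c_{t,\tau}}h(Y_\tau,v_\tau)\big]\ge q^{\bar c_{t,\tau}}\exp\big(\mathbb E\ln h(Z,1)\big).$$
We have $\mathbb E\ln(1+Z^2)\le\ln2$ and $\mathbb E\ln Z^2=-\gamma-\ln2$, where $\gamma$ is Euler's constant. So $\mathbb E\ln h(Z,1)\ge-4\ln2-\frac32\gamma>-\ln39$. Substituting in (10) and summing over the coordinates proves (9). ∎

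## Appendix B: Proof of Theorem 2

We use the following result [13]. There are constants $b$ and $\varepsilon>0$ for which this problem is NP-hard. The input is a set of $m$ triples in $X\times Y\times Z$, where $|X|=|Y|=|Z|=n$ and each element lies in between $1$ and $b$ triples. The task is to distinguish instances with a perfect matching from those in which every matching has at most $(1-\varepsilon)n$ triples.

*Construction.* Create one loop per triple. Give each element a block of consecutive slots, with as many slots as it has triples. Place the $X$-blocks first, then the $Y$-blocks, then the $Z$-blocks, so $T=3m$. The windows of a loop are the nonempty parts of two partitions of the horizon.

- The first partition consists of the loop's three blocks and the gaps around them.
- The second cuts the horizon just after the first slot of each of those blocks. Its two middle parts are called *links*.

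Blocks and links are *primary* and have weight $1/q$. The other windows, at most six per loop, are *secondary* and have weight $\omega=1+p/2$. Apply Proposition 2.

For integers $c\ge0$,
$$\omega q^c\ge\omega-\omega pc,\qquad q^{c-1}\ge1+\omega p-\omega pc+\frac{p^2}{2q}\mathbf 1\{c=0\}. \tag{11}$$
These follow from Bernoulli's inequality and $1/q=1+p+p^2/q$. The first is tight at $c\in\{0,1\}$, and the second at $c=1$. Each attempt lies in exactly two windows of its loop, so the counts sum to at most $2T$. If $s$ primary windows contain no attempt, then (11) gives
$$\sum_{\mathcal W}gq^c\ge W_0+\frac{p^2}{2q}s,\qquad W_0:=5m-\omega pm+\omega\,\#\{\text{secondary}\}\in(0,14m]. \tag{12}$$

*A perfect matching attains $W_0$.* Give the first slot of each block to its matched triple, and one further slot to each of its other triples. All slots are used. Every primary window has count $1$, and every secondary window has count $0$ or $1$. Thus (12) is an equality with $s=0$.

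*Small matchings force large $s$.* Call a block *bad* if one of its triples makes no attempt in it. In any other block, each of its triples makes exactly one attempt and no other loop makes any. Discard each triple that belongs to a bad block, attempts in a bad block, or has a link without an attempt. At most $2bs$ triples are discarded.

A remaining triple makes exactly three attempts, one in each of its blocks. If it holds the first slot of its $X$-block, its links force it to hold the first slots of its $Y$- and $Z$-blocks. Such triples are pairwise disjoint. At least $n-s$ of the $X$-blocks are not bad, so there are at least $n-(2b+1)s$ such triples. In the second case of the gap problem, therefore, $s\ge s_0:=\varepsilon n/(2b+1)$.

Choose $\lambda$ and $\eta$ with $\lambda T+J_{\rm const}\le\min\{m,\,p^2s_0/(4q)\}$. Since $m\le bn$, the two cases are separated by a factor of at least
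$$1+\frac{\varepsilon}{60\,b(2b+1)}\cdot\frac{p^2}{q}.$$
For $p=1$, keep only the primary windows, give them weight $4^N$, and make $\lambda T+J_{\rm const}\le1$. The optimum is at most $1$ in the first case and at least $4^N$ in the second. ∎

## Appendix C: Proof of Theorem 3

### Step 1: The source problem

Consider a formula in conjunctive normal form with $m$ clauses and ordered variables $v_1,\dots,v_n$. Each variable is labelled *chosen* or *random*, and $n_R$ of them are random. For $\sigma\in\{0,1\}^n$, let $V(\sigma)$ be the number of satisfied clauses. Define $V(\sigma_{1:k-1})$ as the maximum of $V(\sigma_{1:k})$ over $\sigma_k$ if $v_k$ is chosen, and as the average if $v_k$ is random. Let $V^\star$ be the value of the empty assignment.

It is PSPACE-hard to distinguish $V^\star=m$ from $V^\star\le m-\frac12$ [14], [15]. Indeed, every PSPACE language has a public-coin interactive proof with perfect completeness and soundness error $1/2$. The verifier's test can be written in conjunctive normal form, with auxiliary chosen variables placed last. By padding, we assume that $v_1$ is chosen, that $m\le n$, and that $n$ is large.

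### Step 2: Encoding assignments by paths

We use *checkpoints* $j=1,\dots,4n$. For $a\in\{0,1\}$, the literal "$v_k=a$" has checkpoint $4k-3+2a$. The *groups* are the $n$ pairs $\{4k-3,4k-1\}$ and the $2n-1$ singletons $\{j\}$ with $j<4n$ even. A set that meets each group exactly once encodes an assignment $\sigma$, and we denote it by $X_\sigma$.

For real vectors $y=(y_0,\dots,y_{4n})$ with $y_0=y_{4n}=0$, put
$$\mathcal E(y)=\sum_{j=1}^{4n}(y_j-y_{j-1})^2,\qquad b_j=j(4n-j),\qquad\mathcal E_0=\mathcal E(b)-2n .$$
Let $y^\sigma_j=b_j-1$ at the checkpoints of literals false under $\sigma$, and $y_j^\sigma=b_j$ elsewhere.

**Lemma 1.** *For every $\sigma$, $\mathcal E(y^\sigma)=\mathcal E_0$. If $X=\{0<j<4n:y_j\ge b_j\}$ meets every group, then $\mathcal E(y)\ge\mathcal E_0+2\,\#\{\text{pairs contained in }X\}$.*

*Proof.* Put $e=y-b$. The second difference of $b$ is $-2$, so summation by parts gives
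$$\mathcal E(y)=\mathcal E(b)+4\sum_{j\text{ even}}e_j+\sum_{j\text{ odd}}\big[4e_j+(e_j-e_{j-1})^2+(e_j-e_{j+1})^2\big].$$
Here $e_j\ge0$ for even $j$. A bracket is nonnegative if $j\in X$. It is always at least $-2$, because $2e+(e-a)^2=(e-a+1)^2+2a-1\ge-1$ for $a\ge0$. The number of odd $j\notin X$ is $n$ minus the number of pairs contained in $X$, which gives the inequality. For $y^\sigma$, exactly $n$ brackets equal $-2$ and all other terms in the two sums vanish. ∎

### Step 3: The windows

Let $\ell=n^{\alpha}$, where the integer $\alpha$ depends only on $p$ and is chosen last. We write $\tilde O(f)$ for a quantity of absolute value at most $c\,n^cf\ln\ell$, where $c$ depends on $p$ but not on $\alpha$. Set
$$\beta=1+\ell^{-3},\qquad r=\frac p{p+\beta q},\qquad\rho=\frac q{1-r},\qquad\mu=5n^2,\qquad G=\mu(\mathcal E_0+1),$$
$$K=\ell^4,\qquad D=\ell^5,\qquad H=\Big\lceil\frac{\ell^9}{2r(1-r)\mu}\Big\rceil,\qquad T=4nH .$$
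Divide the horizon into $4n$ blocks of $H$ slots. Checkpoint $j$ is the end of block $j$. Let $s_j$ be the number of successes in the first $j$ blocks, and define
$$h_j=j\lfloor rH\rfloor+Db_j,\qquad W_j=\beta^{-h_j}\rho^{-jH}.$$
Each window ending at checkpoint $j$ has weight $W_j$. There are four kinds of loops.

- *Filler loops.* There are $h_{4n}$ of them, each with the single window $[0,T-1]$.
- *Group loops.* Each group has $GK$ loops, each with a window from time $0$ to every checkpoint of the group.
- *Clause loops.* Each clause has $K$ loops, each with a window from time $0$ to the checkpoint of every literal of the clause.
- *Hedging loops.* Each random variable $v_k$ has two sets $\mathcal D_{k,0},\mathcal D_{k,1}$ of $mK$ loops each. Put $\tau_k=(4k-4)H$. A loop in $\mathcal D_{k,a}$ has a window from $\tau_k$ to the checkpoint of "$v_k=a$". It also has a *guard window* $[0,\tau_k+\Lambda-1]$ of weight $W_{\rm g}$, where
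$$\Lambda=\lceil8mK/p\rceil<H,\qquad W_{\rm g}=1/\Pr\big(\mathrm{Bin}(\Lambda,p)<mK\big).$$

The construction takes polynomial time, and $N=O(n\ell^9)$. Let $U$ be twice the number of non-filler loops, so that $U/K$ is bounded by a polynomial in $n$. Define
$$\Omega=(3n-1)G+\tfrac52mn_R+V^\star,\qquad\Phi=\Omega-\mu\mathcal E_0>0,$$
and note that $K\Omega\le U$. We will prove
$$\ln C^\star=\ell\,\Phi+\tilde O(1). \tag{13}$$

### Step 4: Change of measure

Let $\mathbb P$ be the true channel law, and let $\mathbb P_r$ be the i.i.d. Bernoulli($r$) law. On $t$ slots containing $s$ successes, $d\mathbb P/d\mathbb P_r=\beta^s\rho^t$. For an event $E$ determined by the first $j$ blocks, it follows that
$$W_j\,\mathbb P(E)=\mathbb E_r\big[\beta^{s_j-h_j}\mathbf 1_E\big]. \tag{14}$$
Since $r=p+O(\ell^{-3})$ and $W_{\rm g}\le q^{-\Lambda}$,
$$\ln W_j=jH\,\mathrm{KL}(r\|p)-(h_j-jrH)\ln\beta=\tilde O(\ell^3),\qquad\ln W_{\rm g}=\tilde O(\ell^4). \tag{15}$$

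Consider an integer count vector of the form $s_j=j\lfloor rH\rfloor+Dy_j+\epsilon_j$, with $y_0=y_{4n}=0$ and $|\epsilon_j|\le U$. If $\mathcal E(y)$ is bounded by a fixed polynomial in $n$, then
$$\ln\mathbb P_r(s_1,\dots,s_{4n})=-\mu\ell\,\mathcal E(y)+\tilde O(1). \tag{16}$$
To see this, recall that a block has $rH+x$ successes with log-probability $-H\,\mathrm{KL}(r+x/H\,\|\,r)+O(\ln H)$. Moreover,
$$H\,\mathrm{KL}(r+x/H\,\|\,r)=\frac{x^2}{2r(1-r)H}+O(|x|^3/H^2).$$
Substitute $x=D\big(y_j-y_{j-1}+\tilde O(1/\ell)\big)$ and sum over the blocks. Without any bound on $\mathcal E(y)$, Pinsker's inequality gives
$$\ln\mathbb P_r(s_1,\dots,s_{4n})\le-r(1-r)\,\mu\ell\,\mathcal E(y)+\tilde O(1). \tag{17}$$

### Step 5: Upper bound in (13)

We describe a dispatch rule, which need not be efficient. A checkpoint $j<4n$ becomes *flagged* when the running number of successes reaches $h_j-U$, provided this happens by checkpoint $j$. The final set of flags is $X=\{j<4n:s_j\ge h_j-U\}$.

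A *job* asks for one delivery to a given loop. The rule serves urgent jobs first, then ordinary jobs, then unserved filler loops. If nothing remains, it serves any filler loop.

- A loop has an *ordinary job* while one of its windows is in progress, has no delivery yet, and ends at a flagged checkpoint.
- *Urgent jobs* belong to hedging loops. At time $\tau_k-H$, set $\sigma_i=0$ if checkpoint $4i-3$ was flagged and $\sigma_i=1$ otherwise, for $i<k$. With $V_a=V(\sigma_{1:k-1},a)$, put
$$f_0=\lfloor K(m+V_0-V_1)/2\rfloor,\qquad f_1=mK-f_0 .$$
Designate $f_a$ loops of $\mathcal D_{k,a}$ as *deferred*. The other $mK$ loops receive urgent jobs at once. The deferred loops receive theirs at time $\tau_k$.

The probability that some block has fewer than $U$ successes is at most $4ne^{-pH/8}$. By (15), this event contributes at most $1$ to the cost, and we exclude it from now on. Each urgent job is then completed in the block where it is issued. A group or clause loop completes at most one job, and a hedging loop at most two. So the number $\omega$ of deliveries to non-filler loops is at most $U$.

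*Guard windows.* Such a window is missed only if the $\Lambda$ slots starting at $\tau_k$ contain fewer than $mK$ successes. It contributes at most $1$.

*Windows ending at $j<4n$.* Suppose $s_j\ge h_j$. At least $U$ successes occur by checkpoint $j$ after both the flag and the start of the window. If the window were missed, all of them would complete jobs of other loops, which have at most $U-2$ jobs. So a miss implies $s_j<h_j$, and by (14) the window contributes at most $1$.

*Filler windows.* A miss implies $s_{4n}-h_{4n}<\omega$, so we must bound $\omega$. Define
$$y_j=(s_j-j\lfloor rH\rfloor+U)/D\quad(0<j<4n),\qquad y_0=y_{4n}=0 .$$
Then $j\in X$ exactly when $y_j\ge b_j$. We claim that
$$(\omega-n)/K-\mu\,\mathcal E(y)\le\Phi. \tag{18}$$
Clause and hedging loops together use at most $\mu K$ deliveries. The loops of a group are served only if the group meets $X$. There are three cases.

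(a) *$X$ misses a group.* Then $\omega/K\le(3n-2)G+\mu=(3n-1)G-\mu\mathcal E_0\le\Phi$.

(b) *$X$ meets all groups and contains a pair.* Then $\omega/K\le\Omega+\mu$, while $\mathcal E(y)\ge\mathcal E_0+2$ by Lemma 1.

(c) *$X=X_\sigma$.* Clause loops use at most $KV(\sigma)$ deliveries. The urgent delivery of a deferred loop also covers its window starting at $\tau_k$. Hence the hedging loops of $v_k$ use at most
$$3mK-f_{\sigma_k}\le K\big(\tfrac52m+V(\sigma_{1:k-1})-V(\sigma_{1:k})\big)+1$$
deliveries. For chosen variables, $V(\sigma_{1:k-1})-V(\sigma_{1:k})\ge0$. Telescoping gives $\omega\le K\Omega+n$, while $\mathcal E(y)\ge\mathcal E_0$.

This proves (18). Now apply (14) to a filler window. Histories with $s_{4n}<h_{4n}$ contribute at most $1$. Any other count vector compatible with a miss has $0\le s_{4n}-h_{4n}<\omega\le U$. Since $\beta^K\le e^\ell$, it contributes at most $e^{\ell\omega/K}\,\mathbb P_r(s_1,\dots,s_{4n})$.

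If $r(1-r)\mu\,\mathcal E(y)\ge U/K$, this is at most $\exp\tilde O(1)$ by (17). Otherwise (16) applies, and (18) bounds the contribution by $\exp(\ell\Phi+\tilde O(1))$. There are at most $(H+1)^{4n}$ count vectors and $\tilde O(\ell^9)$ windows. Hence $\ln C^\star\le\ell\Phi+\tilde O(1)$.

### Step 6: Lower bound in (13)

Fix an optimal dispatch rule. Let $\Pi_k$ be the set of hedging loops of $v_k$ with no delivery before $\tau_k$. For an integer $1\le\Delta\le mK$, let $\mathcal B$ be the event that some guard window is missed or some $|\Pi_k|$ exceeds $mK+\Delta$.

The successive point probabilities of $\mathrm{Bin}(\Lambda,p)$ at least double, up to the value $2mK$. Therefore
$$\Pr\big(\mathrm{Bin}(\Lambda,p)\le mK+\Delta\big)\ge2^\Delta/W_{\rm g}.$$
In particular $W_{\rm g}\ge2^\Delta$. Also, given any history with $|\Pi_k|>mK+\Delta$, a guard window of $v_k$ is missed with probability at least $2^\Delta/W_{\rm g}$. The guard windows cost at most $C^\star$ in total, so
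$$\mathbb P(\mathcal B)\le2^{1-\Delta}C^\star. \tag{19}$$

For an integer $\omega^\star\in[0,U]$, define a law $\mathbb Q$ as follows. Draw $\sigma$ by making a maximizing choice at each chosen variable and tossing a fair coin at each random variable. Then draw the channel sequence uniformly subject to
$$s_j=j\lfloor rH\rfloor+Dy^\sigma_j+U\quad(0<j<4n),\qquad s_{4n}=h_{4n}+\omega^\star .$$
These counts determine $\sigma$. On the support of $\mathbb Q$ we have $d\mathbb P_r/d\mathbb P\le W_{4n}$. By Lemma 1, (15) and (16), uniformly in $\omega^\star$,
$$\frac{d\mathbb Q}{d\mathbb P_r}\le e^{\mu\ell\mathcal E_0+\tilde O(1)},\qquad\frac{d\mathbb Q}{d\mathbb P}\le e^{\tilde O(\ell^3)}. \tag{20}$$
By (19), (20) and Step 5, we can choose $\Delta=\tilde O(\ell^3)$ so that $\mathbb Q(\mathcal B)\le1/(2U)$ for every $\omega^\star$. For large $\alpha$ we have $\Delta\le mK$, and we may fix
$$\omega^\star=\lfloor K\Omega\rfloor-n\Delta-1\in[0,U].$$

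Define
$$Y=K(3n-1)G+KV(\sigma)+\sum_{k\text{ random}}\big(2mK+|\mathcal D_{k,\sigma_k}\setminus\Pi_k|\big)\le U .$$
Suppose that no guard window is missed and no window ending in $X_\sigma$ is missed. Then the non-filler loops receive at least $Y$ deliveries. Indeed, every group loop, every loop of a satisfied clause, and every hedging loop needs one. A loop in $\mathcal D_{k,\sigma_k}\setminus\Pi_k$ had a delivery before $\tau_k$ and needs a second one from $\tau_k$ on.

The prescribed counts up to checkpoint $4k-4$ depend only on $\sigma_{1:k-1}$. Under $\mathbb Q$, a random $\sigma_k$ is therefore a fair coin independent of $\Pi_k$. Since $\mathbb E_{\mathbb Q}|\Pi_k|\le mK+\Delta+2mK\,\mathbb Q(\mathcal B)\le mK+2\Delta$, we obtain
$$\mathbb E_{\mathbb Q}|\mathcal D_{k,\sigma_k}\setminus\Pi_k|=mK-\tfrac12\mathbb E_{\mathbb Q}|\Pi_k|\ge\tfrac12mK-\Delta .$$
Also $\mathbb E_{\mathbb Q}V(\sigma)=V^\star$. Thus $\mathbb E_{\mathbb Q}Y\ge K\Omega-n\Delta\ge\omega^\star+1$, which gives $\mathbb Q(Y>\omega^\star)\ge1/U$. The event $\mathcal A=\{Y>\omega^\star\}\setminus\mathcal B$ has $\mathbb Q$-probability at least $1/(2U)$.

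On $\mathcal A$, one of two things happens.

- A window ending at some $j\in X_\sigma$ is missed. At that checkpoint $s_j-h_j=U\ge\omega^\star$.
- The filler loops receive at most $s_{4n}-Y<h_{4n}$ deliveries, so a filler window is missed. At the last checkpoint $s_{4n}-h_{4n}=\omega^\star$.

By (14) and (20),
$$C^\star\ge\beta^{\omega^\star}\,\mathbb P_r(\mathcal A)\ge\frac{\beta^{\omega^\star}}{2U}\,e^{-\mu\ell\mathcal E_0-\tilde O(1)}.$$
Finally, $\omega^\star\ln\beta=\ell\Omega+\tilde O(1)$. This completes the proof of (13).

### Step 7: Conclusion

Let $\Phi_1$ be the value of $\Phi$ with $V^\star$ replaced by $m$. It is computable in polynomial time. Take $\alpha$ large enough that the error in (13) and $N^{1/10}$ are both at most $\ell/20$. Then
$$V^\star=m\ \Rightarrow\ \ln C^\star\ge\ell\Phi_1-\tfrac{\ell}{20},\qquad V^\star\le m-\tfrac12\ \Rightarrow\ \ln C^\star\le\ell\Phi_1-\tfrac{9\ell}{20}. \tag{21}$$
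Apply Proposition 2 with $\lambda=1/T$ and $J_{\rm const}\le1$. Then $\bar J^{\rm ack}$ is within a constant factor of $C^\star$, so an $\exp(N^{1/10})$-approximation separates the two cases. This proves (i).

For (ii), suppose such a compact family exists, and consider the second case of (21). By Proposition 2(b), fixing the disturbances and the random bits yields a dispatch rule $\pi$ with
$$\ln C(\pi)\le\ell\Phi_1-\ell/4 .$$
In the shift registers, each state coordinate is a fixed number plus at most one earlier input. Its fixed-point reading can therefore be computed from polynomially many hard-wired digits. Thus $\pi$ has a circuit of polynomial size with NP gates. In the first case of (21), every dispatch rule has $\ln C(\pi)\ge\ell\Phi_1-\ell/20$.

Given such a circuit, $C(\pi)$ is, after clearing denominators, a sum over channel sequences of nonnegative integers computable in polynomial time with an NP oracle. By Stockmeyer's theorem [18], which relativizes, such a sum can be approximated within a factor $2$ in polynomial time with an oracle from a fixed level of PH. Guessing the circuit and approximating its cost therefore recognizes the second case within PH. Since PSPACE is closed under complement, $\mathrm{PSPACE}=\mathrm{PH}$. ∎
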